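# The Trial Complexity of Optimization-Based Iterative Learning Control under Polytopic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward iterative learning control (ILC) policy of Liao-McPherson, Balta, Rupenyan and Lygeros handles constrained linear processes that lie in a known polytope with $N$ strongly monotone vertices. Its guaranteed number of trials is quadratic in a condition number $\kappa$. Methods that ignore the vertices can reduce this to linear and no further. This paper determines what is possible when the vertices are used. For noise-free processes with $\kappa\ge1$ and $N\ge\max\{2,\kappa^2\}$, the worst-case number of trials that the best randomized policy needs to reduce the distance to the forward-backward fixed point a hundredfold is of order $\min\{\kappa,\ \kappa^{1/2}(\log N)^{1/4}\}$, with no dependence on dimension. We also find the order for every finer accuracy, provided that $N$ is at least the cube of the resulting trial count. The upper bound comes from a policy that satisfies the constraints in every trial and tolerates bounded disturbances. The lower bound comes from an example that applies to all policies.

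**Index Terms.** Iterative learning control, robust control, variational inequalities, information-based complexity.

## I. Introduction

Iterative learning control (ILC) computes the input of a repetitive process from the outcomes of earlier trials [2]. A trial is a physical experiment, and it often costs far more than the computation between trials. The number of trials is therefore the natural measure of a policy.

Optimization-based ILC (OB-ILC) feeds measurements into an optimization algorithm [3], [4]. Liao-McPherson et al. [1] use forward-backward splitting (FBS) and assume that the process lies in the convex hull of $N$ known models. They guarantee constraint satisfaction, and convergence whenever a strong monotonicity test holds at each vertex. Their rate corresponds to $O(\kappa^2\log(1/\varepsilon))$ trials for accuracy $\varepsilon$ and condition number $\kappa\geq 1$. They propose model learning as a way to go faster. The effect of model learning on regret is examined in [5].

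The fixed point in [1] solves a strongly monotone variational inequality (VI), so the extragradient method needs only $O(\kappa\log(1/\varepsilon))$ trials [6]. This is optimal for black-box methods in high dimension [7]. Corresponding bounds for randomized linear solvers are proved in [8], [9].

Faster methods learn the operator while solving the problem. The closest to ours are those of Jiang and Mokhtari [10] and Karmarkar, O'Carroll and Sidford [11]. Both give the exponent $2/3$, at the price of a Frobenius norm that can grow with the dimension. Entropic updates are a classical way to replace a dimension by a logarithm [12], and they have been applied to adaptive control [13]. Amsel et al. [14] approximate a matrix from a family of size $N$ using $\tilde O(\sqrt{\log N})$ products with the matrix and its transpose. They also show that $\Omega(\log N)$ products are needed without the transpose, which a trial does not supply. None of these works determines what the vertex description in [1] is worth.

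In this paper we answer that question. Let
$$
T_0(\kappa,N,\varepsilon)=\frac{\log(1/\varepsilon)}{\log\left(1+\dfrac1\kappa+\sqrt{\dfrac{\log(1/\varepsilon)}{\kappa\sqrt{\log N}}}\right)}. \tag{1}
$$
We make three contributions.

i) We give a randomized policy that satisfies the constraints in every trial and is robust to bounded disturbances. Without noise, it reaches accuracy $\varepsilon$ with probability $0.9$ in $O(1+T_0)$ trials, for every polytope that passes the vertex test and every constraint set admitted in [1].

ii) For $\varepsilon\le1/100$, we construct polytopes on which every randomized policy needs $\Omega(\min\{T_0,N^{1/3}\})$ trials. Thus $1+T_0$ is the exact order whenever $N\ge T_0^3$.

iii) As a step towards ii), we prove a black-box lower bound for randomized methods in a dimension that is only linear in the number of trials. The bounds in [8], [9] allow much larger dimensions, and the linear-dimensional bounds in [15], [16] lose logarithmic factors. Either loss would spoil the match between i) and ii).

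*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. For a closed convex set $\mathcal X$, $\Pi_{\mathcal X}$ is the projection and $\mathcal N_{\mathcal X}$ the normal cone. For a subspace $V$, $P_V$ is the orthogonal projector. For probability vectors, $\mathrm{KL}(\lambda\|\pi)=\sum_i\lambda_i\log(\lambda_i/\pi_i)$. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\asymp$ denotes equality up to absolute constant factors.

## II. Problem Setting

We adopt the setting of [1]. A trial with input $u\in\mathbb R^n$ returns
$$
y=Gu+w+d,
$$
where $\theta=[G\ w]$ is fixed and unknown, and $d$ lies in a known compact set $\mathcal D$. The disturbance may depend on the current and earlier inputs, but not otherwise on the random choices of the policy. The constraints are $u\in\mathcal U$ and $y\in\mathcal Y$. The cost is $\frac12\|y-r\|_Q^2+\frac12\|u\|_R^2$ with $Q,R\succeq0$.

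**Assumption 1.** The process satisfies $\theta\in\Theta=\mathrm{co}\{\theta_1,\dots,\theta_N\}$, where $N\ge2$ and the $\theta_i=[G_i\ w_i]$ are known and may repeat. A model $M\in\mathrm{co}\{G_i\}$ is given, with $W=M^TQM+R\succ0$. The tightened set
$$
\mathcal X=\{u\in\mathcal U\mid G'u+w'+d\in\mathcal Y\ \ \forall [G'\ w']\in\Theta,\ d\in\mathcal D\}
$$
is nonempty, closed and convex.

Every input in $\mathcal X$ satisfies both constraints. From now on we express inputs in the coordinates $W^{1/2}u$ and keep the names $u$ and $\mathcal X$. The Euclidean norm of an input is then the $W$-norm used in [1]. Define
$$
H_i=W^{-1/2}(M^TQG_i+R)W^{-1/2},\qquad \mathcal H=\mathrm{co}\{H_1,\dots,H_N\},
$$
and define $H\in\mathcal H$ in the same way from $G$. Let $F(u)=Hu+W^{-1/2}M^TQ(w-r)$. A trial at $u$ lets us compute the approximate gradient $f$ used in [1], which satisfies
$$
\|f-F(u)\|\le\nu:=\max_{d\in\mathcal D}\|W^{-1/2}M^TQd\|. \tag{2}
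$$

**Assumption 2.** There are known $\mu,\beta>0$ such that $H_i+H_i^T\succeq2\mu I$ and $\|H_i-I\|\le\beta$ for all $i$.

The first inequality is the vertex test of [1]. The second only names the relative modelling error, since the model $M$ corresponds to the matrix $I$. We set
$$
\kappa=\beta/\mu .
$$
Let $L=\max_i\|H_i\|$. Because $I\in\mathcal H$, the best constants satisfy $\kappa/2\le L/\mu\le1+2\kappa$. So for $\kappa\ge1$, $\kappa$ is the usual condition number up to a constant factor.

The policy of [1] is $u^+=\Pi_{\mathcal X}(u-\alpha f)$. Its noise-free fixed point is the unique solution $\bar u$ of
$$
F(\bar u)+\mathcal N_{\mathcal X}(\bar u)\ni0, \tag{3}
$$
and its best guaranteed contraction factor is $(1-\mu^2/L^2)^{1/2}$.

**Remark 1.** In [1], $L$ is defined from the symmetric parts of the $H_i$ but is used as a Lipschitz constant. We use the Lipschitz constant, which is necessary. If $H=I+K$ with $K$ skew-symmetric and $\mathcal X=\mathbb R^n$, the symmetric part permits $\alpha=1$. The error is then multiplied by $-K$ in each trial, however large $K$ is.

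Our goal is to approach $\bar u$ in as few trials as possible. This point is the true optimum over $\mathcal X$ whenever the offset in [1, Lemma 3] vanishes. We do not try to reduce that offset.

A *policy* knows all problem data except $\theta$ and the disturbances. It chooses inputs in $\mathcal X$ by any measurable randomized rule based on past trials, and finally returns an estimate $\hat u$.

The *trial complexity* $T(\kappa,N,\varepsilon)$ is the least integer $k\ge1$ with the following property. Take any problem, of any dimension, that satisfies Assumptions 1–2 with $N$ vertices, $\beta/\mu=\kappa$ and $\mathcal D=\{0\}$, and take any $u_0\in\mathcal X$. Then some policy with at most $k$ trials achieves
$$
\Pr\big(\|\hat u-\bar u\|\le\varepsilon\|u_0-\bar u\|\big)\ge0.9\quad\text{for every }\theta\in\Theta .
$$

## III. ILC Policy Design

We may assume that $\mathcal X$ has nonempty interior. If it is a single point there is nothing to do. Otherwise we work in its affine hull, compress the $H_i$ to the parallel subspace, and project $f$ onto that subspace. This preserves Assumption 2, the inclusion $H\in\mathcal H$, the bound (2) and the solution of (3).

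Choose a point $u_c$ and a norm $\|\cdot\|_{\mathcal B}$ whose closed unit ball $\mathcal B$ satisfies $u_c+\mathcal B\subseteq\mathcal X$. Put $\chi^2=\mathbb E\|g\|_{\mathcal B}^2$, where $g$ is a standard Gaussian vector. This constant will matter only when $\nu>0$.

The policy works in *rounds* of two trials. A round with inputs $u,v$ and measurements $f,f'$ defines the set of consistent models
$$
\mathcal C=\{B\in\mathcal H\mid\|f'-f-B(v-u)\|\le2\nu\}. \tag{4}
$$
This set is closed and convex, and it contains $H$.

The model is stored as a pair $z=(\lambda,E)$, where $\lambda$ is a probability vector on the vertices and $E$ is a matrix. Define
$$
H(\lambda)=\sum_i\lambda_iH_i,\qquad B(z)=H(\lambda)+E,\qquad
D(z',z)=\mathrm{KL}(\lambda'\|\lambda)+\frac{\|E'-E\|_F^2}{36\beta^2}.
$$
The design parameter $\omega>0$ is the model error that the policy will tolerate. Let $\bar J=\lceil9\beta\sqrt{\log N}/\omega\rceil$ if $\omega<2\beta$, and let $\bar J=1$ otherwise.

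**Algorithm 1 (ILC with random probing).** Given $u_0\in\mathcal X$ and $\omega>0$:

1. Set $u\gets u_0$, $\lambda\gets(1/N,\dots,1/N)$ and $E\gets0$. Draw $J$ uniformly from $\{0,\dots,\bar J-1\}$.
2. *Probing stage.* Repeat $J$ times:
   - Draw a new standard Gaussian $g$, run trials at $u_c\pm g/\|g\|_{\mathcal B}$, and form $\mathcal C$.
   - Set $z\gets\arg\min\{D(z',z)\mid E'=0,\ B(z')\in\mathcal C\}$.
3. *Tracking stage.* Repeat:
   - Run a trial at $u$ to obtain $f$, and solve for $v$ in
   $$f+(B(z)+\omega I)(v-u)+\mathcal N_{\mathcal X}(v)\ni0. \tag{5}$$
   - Run a trial at $v$ to obtain $f'$. Form $\mathcal C$ and $e=f'-f-B(z)(v-u)$.
   - *Model round:* if $\|e\|>\omega\|v-u\|+2\nu$, set $z\gets\arg\min\{D(z',z)\mid B(z')\in\mathcal C\}$.
   - *Input round:* otherwise, set $u\gets\Pi_{\mathcal X}\big(v-\tilde e/(\omega+\mu)\big)$. Here $\tilde e$ is the shortest vector within distance $2\nu$ of $e$.

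The model $B(z)$ always lies in $\mathcal H$, so (5) is strongly monotone and has a unique solution. When $B(z)=I$, (5) is the FBS step of [1] with $\alpha=1/(1+\omega)$.

The input round is a hybrid proximal extragradient step [17]. Updating the model whenever such a step fails is an idea from [10], [11]. The additional ingredient is the probing stage. It need not identify $H$. Its purpose is to bring $H$ close to the model in the mixed divergence $D$, which limits the number of later failures.

## IV. Analysis

Throughout this section Assumptions 1–2 hold. Fix weights $\lambda^*$ with $H(\lambda^*)=H$. We begin with two standard properties of $D$ (cf. [18]).

**Lemma 1.** (a) Let $\mathcal S$ be a closed convex set of pairs that contains a point $z^*$ with $D(z^*,z)<\infty$. Then $D(\cdot,z)$ has a unique minimizer $z'$ on $\mathcal S$, and
$$
D(z^*,z')+D(z',z)\le D(z^*,z).
$$
(b) For all pairs, $\|B(z')-B(z)\|^2\le38\beta^2D(z',z)$.

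*Proof.* (a) The function $D(\cdot,z)$ is strictly convex on its domain and has compact sublevel sets, so $z'$ exists and is unique. The derivative at $z'$ in the direction $z^*-z'$ is nonnegative. It would be $-\infty$ if $z^*$ put weight on a vertex to which $z'$ gives none, so this does not occur. The derivative then equals $D(z^*,z)-D(z^*,z')-D(z',z)$.

(b) We have $H(\lambda')-H(\lambda)=\sum_i(\lambda_i'-\lambda_i)(H_i-I)$. By Pinsker's inequality,
$$
\|B(z')-B(z)\|\le\beta\sqrt{2\,\mathrm{KL}(\lambda'\|\lambda)}+\|E'-E\|_F .
$$
The Cauchy–Schwarz inequality gives the constant $2+36$. ∎

We measure the quality of a weight vector $\pi$ by
$$
\Psi(\pi)=\min_\lambda\Big\{\mathrm{KL}(\lambda\|\pi)+\frac{\|H(\lambda)-H\|_F^2}{36\beta^2}\Big\}.
$$
The next lemma is the key to the upper bound. It shows that probing reduces $\Psi$ at a rate that does not depend on $n$.

**Lemma 2.** The weights $\lambda^J$ at the end of the probing stage satisfy $\Psi(\lambda^J)\le\log N$ and
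$$
\mathbb E\,\Psi(\lambda^J)\le\frac{\log N}{\bar J}+\Big(\frac{\chi\nu}{\beta}\Big)^2 .
$$

*Proof.* Imagine running $\bar J$ probing rounds. They produce weights $\lambda^0,\dots,\lambda^{\bar J}$ that are independent of $J$. Apply Lemma 1(a) in each round with $z^*=(\lambda^*,0)$. Since $\mathrm{KL}(\lambda^*\|\lambda^0)\le\log N$, we obtain
$$
\Psi(\lambda^t)\le\mathrm{KL}(\lambda^*\|\lambda^t)\le\log N,\qquad\sum_{t<\bar J}\mathrm{KL}(\lambda^{t+1}\|\lambda^t)\le\log N .
$$
It therefore suffices to show that a round taking $\pi$ to $\pi'$ satisfies, conditionally on the past,
$$
\mathbb E\,\mathrm{KL}(\pi'\|\pi)\ge\Psi(\pi)-(\chi\nu/\beta)^2. \tag{6}
$$

Let $A_i=(H_i-H)/\beta$ and $A(\lambda)=\sum_i\lambda_iA_i$, so that $\|A_i\|\le2$. Let $\lambda^+$ attain $\Psi(\pi)$, and put $Y=-A(\lambda^+)/18$. Then $\|Y\|\le1/9$, and $Y$ does not depend on the new probe $g$. The minimizer has the same support as $\pi$, and its optimality condition is
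$$
\lambda_i^+=\pi_ie^{\langle Y,A_i\rangle}/Z,\qquad Z=\sum_i\pi_ie^{\langle Y,A_i\rangle}.
$$
Hence $\mathrm{KL}(\lambda^+\|\pi)=-18\|Y\|_F^2-\log Z$, and
$$
\Psi(\pi)=-9\|Y\|_F^2-\log Z. \tag{7}
$$

For each $g$, the Gibbs variational inequality gives
$$
\mathrm{KL}(\pi'\|\pi)\ge\langle Yg,A(\pi')g\rangle-\log\sum_i\pi_ie^{\langle Yg,A_ig\rangle}. \tag{8}
$$
Both $H(\pi')$ and $H$ lie in $\mathcal C$, and the two inputs differ by $2g/\|g\|_{\mathcal B}$. Thus $\|A(\pi')g\|\le2(\nu/\beta)\|g\|_{\mathcal B}$. The first term on the right of (8) is therefore at least $-(\nu/\beta)^2\|g\|_{\mathcal B}^2-\|Yg\|^2$, which has mean $-(\chi\nu/\beta)^2-\|Y\|_F^2$.

For the second term, note that $(1-2c)^{-1/2}\le e^{c+2c^2}$ when $|c|\le1/4$. Diagonalizing the symmetric part of a matrix $C$ with $\|C\|\le1/4$ then gives
$$
\mathbb E\,e^{g^TCg}\le e^{\operatorname{tr}C+2\|C\|_F^2}.
$$
Take $C=Y^TA_i$, for which $\|C\|\le2/9$ and $\|C\|_F\le2\|Y\|_F$. By Jensen's inequality,
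$$
\mathbb E\log\sum_i\pi_ie^{\langle Yg,A_ig\rangle}\le\log Z+8\|Y\|_F^2 .
$$
Substituting both estimates in (8) and using (7) proves (6). ∎

We now turn to the tracking stage.

**Lemma 3.** The total number of model rounds is at most $38(\beta/\omega)^2\Psi(\lambda^J)$. There are none if $\omega\ge2\beta$.

*Proof.* Let $\lambda^+$ attain $\Psi(\lambda^J)$, and put $z^*=(\lambda^+,H-H(\lambda^+))$. Then $B(z^*)=H$, so $z^*$ is feasible in every model round. At the start of the stage, $D(z^*,z)=\Psi(\lambda^J)$.

Consider a model round that takes $z$ to $z'$. By (4),
$$
\|(B(z')-B(z))(v-u)\|\ge\|e\|-2\nu>\omega\|v-u\| .
$$
By Lemma 1, the nonnegative quantity $D(z^*,z)$ falls by more than $\omega^2/(38\beta^2)$. This proves the first claim. The second follows because $\|H-B(z)\|\le2\beta$ implies $\|e\|\le2\beta\|v-u\|+2\nu$. ∎

**Lemma 4.** Let $s=\mu/\omega$. An input round that takes $u$ to $u^+$ satisfies
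$$
(1+s)\|u^+-\bar u\|^2\le\|u-\bar u\|^2+s(3\nu/\mu)^2 .
$$

*Proof.* We have $\|\tilde e\|\le\omega\|v-u\|$ and $\|e-\tilde e\|\le2\nu$. Put $\xi=\omega(u-v)+\tilde e$. By (5), $\xi\in f'-(e-\tilde e)+\mathcal N_{\mathcal X}(v)$. Hence $\xi$ is within $3\nu$ of an element of $F(v)+\mathcal N_{\mathcal X}(v)$. Strong monotonicity and (3) give
$$
\langle\xi,v-\bar u\rangle\ge\mu\|v-\bar u\|^2-3\nu\|v-\bar u\|\ge\frac\mu2\|v-\bar u\|^2-\frac{9\nu^2}{2\mu}.
$$
Let $u'=u-\xi/\omega=v-\tilde e/\omega$. Expanding the squares gives
$$
\|u'-\bar u\|^2=\|u-\bar u\|^2+\|u'-v\|^2-\|u-v\|^2-\frac2\omega\langle\xi,v-\bar u\rangle .
$$
Since $\|u'-v\|\le\|u-v\|$, it follows that
$$
\|u'-\bar u\|^2+s\|v-\bar u\|^2\le\|u-\bar u\|^2+s(3\nu/\mu)^2 .
$$
Finally, $u^+=\Pi_{\mathcal X}\big((u'+sv)/(1+s)\big)$. The claim follows from nonexpansiveness of the projection and convexity of the squared norm. ∎

Together these lemmas give a counterpart of [1, Theorem 1] in which the designer chooses the rate and pays for it once, through a delay.

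**Theorem 1.** Let Assumptions 1–2 hold and let $\omega>0$. Algorithm 1 satisfies the input and output constraints in every trial. Let $u_j$ be the value of $u$ after $j$ rounds. There is a random integer $\tau$ such that, for all $j\geq0$,
$$
\|u_j-\bar u\|\le\Big(1+\frac\mu\omega\Big)^{-\max\{j-\tau,0\}/2}\|u_0-\bar u\|+\frac{3\nu}{\mu},
$$
and
$$
\mathbb E\,\tau\le\frac{9\beta\sqrt{\log N}}{\omega}+38\Big(\frac{\chi\nu}{\omega}\Big)^2 .
$$
Moreover, $\tau\le\bar J+38(\beta/\omega)^2\log N$ always holds, and $\tau=0$ if $\omega\ge2\beta$.

*Proof.* Every applied input lies in $\mathcal X$. Let $\tau$ be $J$ plus the number of model rounds. At least $j-\tau$ of the first $j$ rounds are input rounds, and the other rounds leave $u$ unchanged. Iterating Lemma 4 gives the error bound.

The last two claims follow from Lemmas 2 and 3. For $\omega<2\beta$, put $a=\beta\sqrt{\log N}/\omega$, so that $\bar J=\lceil9a\rceil$. The same lemmas give
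$$
\mathbb E\,\tau\le\frac{\bar J-1}2+\frac{38a^2}{\bar J}+38\Big(\frac{\chi\nu}\omega\Big)^2\le9a+38\Big(\frac{\chi\nu}\omega\Big)^2. \qquad ∎
$$

**Remark 2.** Omitting the probing stage gives a deterministic policy with $\tau\le38(\beta/\omega)^2\log N$. For $\nu=0$, $\kappa\ge1$ and fixed accuracy, this yields $O(\kappa^{2/3}(\log N)^{1/3})$ trials. Probing makes the delay linear in $\beta/\omega$ instead of quadratic, which lowers the exponent of $\kappa$ to $1/2$.

## V. Worst-Case Example

We now show that this exponent, and the rest of (1), cannot be improved. The example has two parts: a family of hard processes of small dimension, and a polytope with few vertices that contains the family.

Identify $\mathbb C^p$ with $\mathbb R^{2p}$, so that adjoints become transposes. For a $p\times p$ unitary matrix $U$ and $\sigma>0$, define
$$
G_U=\begin{bmatrix}I&-\sigma(I-U)^*\\ \sigma(I-U)&I\end{bmatrix},\qquad r=\begin{bmatrix}0\\ b\end{bmatrix}, \tag{9}
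$$
where $b$ is a fixed unit vector. Take $M=Q=I$, $R=0$, $w=0$, $\mathcal D=\{0\}$, $u_0=0$ and no constraints. Then $H=G_U$ has symmetric part $I$, and $\bar u=G_U^{-1}r$ tracks the reference exactly.

Let $U$ be Haar distributed. A trial can be simulated by one *forward query* (a product with $U$) and one *adjoint query* (a product with $U^*$).

### A. Queries to a random unitary matrix

Fix the random choices of a querying procedure. After $t$ queries, $U$ is known on a subspace $V$. We may assume that every forward query is a unit vector $v\perp V$ and that every adjoint query is a unit vector $q\perp UV$. Indeed, only the orthogonal component of a query carries information, and a redundant query can be replaced by an arbitrary new one. Each query then reveals a pair $q=Uv$, and $\dim V=t$.

Write $U=U_0+U_1$, where $U_0=UP_V$ is known. Given the past, $U_1$ is a Haar-distributed isometry from $V^\perp$ onto $(UV)^\perp$. This follows by induction. The image of a given unit vector under a Haar isometry is uniform, and given that image the rest of the isometry is again Haar. For adjoint queries, apply the same fact to $U_1^*$. The real one-sided version is [8, Theorem 3.1].

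Fix $\rho\in(0,1)$ and define
$$
S=(I-\rho U_0)^{-1},\qquad a=P_{V^\perp}Sb,\qquad\Phi=P_{V^\perp}S|_{(UV)^\perp}.
$$
We add a subscript $t$ when needed. Initially $a_0=b$ and $\Phi_0=I$. The map $\Phi$ acts between spaces of dimension $p-t$, and $|\det\Phi|$ is computed in orthonormal bases.

This map is a contraction. For a unit vector $q\perp UV$, the vector $x=Sq$ satisfies $x=q+\rho U_0x$, with orthogonal summands. Thus $\|x\|^2=1+\rho^2\|P_Vx\|^2$, and so $\|\Phi q\|^2=1-(1-\rho^2)\|P_Vx\|^2\le1$.

We will use the following form of subharmonicity. If a vector function $\varphi$ is holomorphic near the closed unit disc, then the mean of $\log\|\varphi\|$ over the unit circle is at least $\log\|\varphi(0)\|$. Equality holds if $\varphi$ is scalar and has no zeros in the closed disc.

**Lemma 5.** Let $K\geq1$ and $p\ge2K+2$. For every adaptive sequence of queries and every $t\le K$,
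$$
\mathbb E\log\|a_t\|^2\ge4K\log\rho-2 .
$$

*Proof.* Consider one query, conditionally on the past, and mark the new quantities with primes. Let $p'=p-t$ and $P=P_{(V')^\perp}$. Since $U_0'=U_0+qv^*$, the Sherman–Morrison formula gives
$$
a'=P\Big(a+\frac{\rho\,\Phi q\,(v^*a)}{1-\rho v^*\Phi q}\Big),\qquad
\Phi'=P\Big(\Phi+\frac{\rho\,\Phi q\,v^*\Phi}{1-\rho v^*\Phi q}\Big)\Big|_{(UV')^\perp}. \tag{10}
$$
For either type of query, the law of $qv^*$ is unchanged by multiplication by a scalar $\zeta$ with $|\zeta|=1$. This multiplication also leaves $V'$ and $UV'$ unchanged. When taking expectations we may therefore replace $q$ by $\zeta q$ in (10) and average over $\zeta$. The mean of $\log|1-\zeta\rho v^*\Phi q|$ is zero.

*The determinant.* Suppose that $\Phi$ is invertible. In orthonormal bases that begin with $q$ and $v$, the matrix $\Phi'$ is the Schur complement of the first entry of $\Phi-\rho^{-1}vq^*$. Hence
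$$
|\det\Phi'|=|\det\Phi|\,\frac{|\rho-q^*\Phi^{-1}v|}{|1-\rho v^*\Phi q|}.
$$
After $q$ is replaced by $\zeta q$, the logarithm of the numerator has mean at least $\log\rho$. By induction, $\Phi_t$ is almost surely invertible and
$$
\mathbb E\log|\det\Phi_t|\ge t\log\rho. \tag{11}
$$

*The vector.* With $\zeta q$ in place of $q$, (10) becomes
$$
(1-\zeta\rho v^*\Phi q)\,a'=Pa+\zeta x,\qquad x=\rho(v^*a)P\Phi q-\rho(v^*\Phi q)Pa .
$$
Let $\Pi$ project onto a $(p'-2)$-dimensional subspace of $V^\perp$ that is orthogonal to $v$ and $a$. Then $\Pi Pa=0$ and $\Pi x=\rho(v^*a)\Pi\Phi q$. On the unit circle, $Pa+\zeta x$ has the same norm as $\varphi(\zeta)=Pa+\Pi x+\zeta(I-\Pi)x$. The mean of $\log\|a'\|^2$ over $\zeta$ is therefore at least
$$
\log\big(\|Pa\|^2+\rho^2|v^*a|^2\|\Pi\Phi q\|^2\big). \tag{12}
$$

For a forward query, $v$ and $\Pi$ are fixed and $q$ is uniform. Since $\|a\|^2=\|Pa\|^2+|v^*a|^2$ and $\|\Pi\Phi q\|\le1$, the quantity (12) is at least
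$$
\log\|a\|^2+2\log\rho+\log\|\Pi\Phi q\|^2 .
$$
Let $s_1,\dots,s_{p'-2}$ be the nonzero singular values of $\Pi\Phi$. The two omitted rows of $\Phi$ have norm at most one, so $\prod_is_i\ge|\det\Phi|$. In suitable coordinates, $\|\Pi\Phi q\|^2=\sum_{i\le p'-2}s_i^2|q_i|^2$. The sum $X=\sum_{i\le p'-2}|q_i|^2$ has the $\mathrm{Beta}(p'-2,2)$ law, so
$$
\mathbb E\log X=-\frac1{p'-2}-\frac1{p'-1}.
$$
Apply concavity of the logarithm with the weights $|q_i|^2/X$, each of which has mean $1/(p'-2)$. This gives
$$
\mathbb E\log\|a'\|^2\ge\log\|a\|^2+2\log\rho+\frac{2}{p'-2}\big(\log|\det\Phi|-1\big). \tag{13}
$$

For an adjoint query, $v$ is uniform and (12) is at least $\log\|Pa\|^2$. The ratio $\|Pa\|^2/\|a\|^2$ has the $\mathrm{Beta}(p'-1,1)$ law, whose logarithm has mean $-1/(p'-1)$. Since $|\det\Phi|\le1$, (13) holds in this case too.

For $t<K$ we have $p'-2\ge K$. By (11) and (13), each query lowers $\mathbb E\log\|a\|^2$ by at most $4\log(1/\rho)+2/K$. Summing over the queries proves the lemma. ∎

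Next we transfer this bound to the process (9).

**Lemma 6.** Let $k\ge1$, $\sigma>0$ and $p\ge4k+2\lceil\sigma\rceil+2$. Every policy that runs at most $k$ trials on $G_U$, with $U$ Haar distributed, satisfies
$$
\mathbb E\log^+\frac{\|\bar u\|}{\|\hat u-\bar u\|}\le3+13k\log(1+1/\sigma).
$$

*Proof.* Choose $\rho\in(0,1)$ with $\sigma=\sqrt\rho/(1-\rho)$, and let $\psi=(I-\rho U)^{-1}b$. Write $\bar u=(x_1,x_2)$. The equation $G_U\bar u=r$ gives
$$
x_1=\sigma(I-U^*)x_2,\qquad x_2+\sigma^2(I-U)(I-U^*)x_2=b .
$$
The second equation is equivalent to $(I-\rho U)(I-\rho U^*)x_2=(1-\rho)^2b$. The first gives $(I-\rho U^*)x_2=(1-\rho)(x_2+\sqrt\rho\,x_1)$. Also $\|\bar u\|^2=\langle\bar u,G_U\bar u\rangle=\operatorname{Re}b^*x_2$. Therefore
$$
x_2+\sqrt\rho\,x_1=(1-\rho)\psi,\qquad\|\bar u\|=(1-\rho)\|\psi\| .
$$
From $\hat u=(\hat x_1,\hat x_2)$, form $\hat\psi=(\hat x_2+\sqrt\rho\,\hat x_1)/(1-\rho)$. By the Cauchy–Schwarz inequality,
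$$
\frac{\|\hat u-\bar u\|^2}{\|\bar u\|^2}\ge\frac{\|\hat\psi-\psi\|^2}{(1+\rho)\|\psi\|^2}. \tag{14}
$$

Let $m_0=\lceil\sigma\rceil$ and $K=2k+m_0$. Simulate the policy with exactly $2k$ queries. Make one more forward query so that $\hat\psi\in V_{2k+1}$. For $t=2k+1,\dots,K$, let $v_t=a_t/\|a_t\|$, and use $v_t$ as the next forward query if $t<K$. Lemma 5 shows inductively that $a_t\ne0$ almost surely. The $v_t$ are orthonormal and orthogonal to $V_{2k+1}$, so
$$
\Sigma:=\sum_{t=2k+1}^K|v_t^*\psi|^2\le\min\{\|\hat\psi-\psi\|^2,\|\psi\|^2\}. \tag{15}
$$

Given the first $t$ queries, $U_0+\zeta U_1$ has the same law as $U$ whenever $|\zeta|=1$. The function
$$
\zeta\mapsto v_t^*\big(I-\rho(U_0+\zeta U_1)\big)^{-1}b
$$
is holomorphic near the closed disc and equals $\|a_t\|$ at zero. Hence $\mathbb E\log|v_t^*\psi|^2\ge\mathbb E\log\|a_t\|^2$. The arithmetic–geometric mean inequality and Lemma 5 give
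$$
\mathbb E\log\Sigma\ge\log m_0+4K\log\rho-2 .
$$
Moreover, $\mathbb EU^j=0$ for $j\ne0$, so $\mathbb E\|\psi\|^2=1/(1-\rho^2)$. Combining these facts with (14), (15) and Jensen's inequality yields
$$
2\,\mathbb E\log^+\frac{\|\bar u\|}{\|\hat u-\bar u\|}\le2-\log\big(m_0(1-\rho)\big)+4K\log(1/\rho). \tag{16}
$$

The identity $1/\sigma=\rho^{-1/2}-\rho^{1/2}$ gives $\log(1/\rho)\le1/\sigma$ and $\log(1/\rho)\le2\log(1+1/\sigma)$. In particular, $m_0\log(1/\rho)\le1+\log(1/\rho)$. Also $m_0(1-\rho)\ge\sqrt\rho$. The right side of (16) is thus at most
$$
6+(8k+4.5)\log(1/\rho)\le6+25k\log(1+1/\sigma). \qquad ∎
$$

### B. A polytope that contains the family

We use the $\varepsilon$-net theorem [19, Theorem 10.2.4] in the following form. For a Borel probability measure on $\mathbb R^l$ and $\delta\in(0,1/2]$, there are $O(l\,\delta^{-1}\log(1/\delta))$ points of its support such that every closed half-space of measure at least $\delta$ contains one of them. Its use for approximating a convex body by a polytope follows Naszódi [20].

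**Lemma 7.** There is an absolute constant $C_0$ with the following property. For every integer $n_0\ge1$ and every $0<h\le n_0$, there are at most $C_0n_0^2e^{2h^2}$ real $n_0\times n_0$ matrices of norm at most one whose convex hull contains every matrix of norm at most $h/(5n_0)$.

*Proof.* Let $\gamma$ be the standard Gaussian measure on $n_0\times n_0$ matrices $\Gamma$. The mean of $\|\Gamma\|$ is at most $2\sqrt{n_0}$ [21]. Fix $Y\ne0$. By Markov's inequality and symmetry, the set
$$
\mathcal A=\{\Gamma\mid\|\Gamma\|\le4\sqrt{n_0},\ \langle Y,\Gamma\rangle\ge0\}
$$
has measure at least $1/4$.

Choose an orthogonal matrix $O$ such that $\langle Y,O\rangle$ equals the nuclear norm $\|Y\|_*$. Put $\Delta=hO/\sqrt{n_0}$, so that $\|\Delta\|_F=h$ and $\|\Delta\|\le\sqrt{n_0}$. A change of variables and the Cauchy–Schwarz inequality give
$$
\gamma(\mathcal A)=\int_{\mathcal A+\Delta}e^{\langle\Gamma,\Delta\rangle-h^2/2}\,d\gamma\le\gamma(\mathcal A+\Delta)^{1/2}e^{h^2/2}.
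$$
Every $\Gamma\in\mathcal A+\Delta$ satisfies $\|\Gamma\|\le5\sqrt{n_0}$ and $\langle Y,\Gamma\rangle\ge h\|Y\|_*/\sqrt{n_0}$.

Now condition $\gamma$ on $\|\Gamma\|\le5\sqrt{n_0}$. For every $Y\neq0$, the half-space defined by the last inequality has measure at least $\delta=e^{-h^2}/16$. The $\varepsilon$-net theorem gives $O(n_0^2e^{2h^2})$ points of this ball that meet all these half-spaces. After division by $5\sqrt{n_0}$, their convex hull has support function at least $h\|Y\|_*/(5n_0)$. This is the support function of the spectral-norm ball of radius $h/(5n_0)$. ∎

### C. The trial complexity

We can now combine the policy and the example.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $\kappa>0$, $N\ge2$ and $0<\varepsilon\le1/100$,
$$
c\min\{T_0,N^{1/3}\}\le T(\kappa,N,\varepsilon)\le2+552\,T_0,
$$
where $T_0$ is given by (1). The upper bound holds for all $\varepsilon\in(0,1)$.

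*Proof.* Put $\ell=\log(1/\varepsilon)$, $\Lambda=\kappa\sqrt{\log N}$ and $s_1=\sqrt{\ell/\Lambda}$. Then $T_0=\ell/\log(1+1/\kappa+s_1)$.

*Upper bound.* Apply Theorem 1 with $\nu=0$ and $\omega=\mu/s$, where $s=\max\{s_1,1/(2\kappa)\}$. If $s=1/(2\kappa)$, then $\tau=0$. Otherwise
$$
\mathbb E\,\tau\le9\Lambda s_1=9\ell/s_1\le9\ell/\log(1+s).
$$
By Markov's inequality, $\lceil92\ell/\log(1+s)\rceil$ rounds suffice with probability at least $0.9$. Each round has two trials, and $\log(1+1/\kappa+s_1)\le\log(1+3s)\le3\log(1+s)$. This gives the upper bound.

*Lower bound.* Let $k=T(\kappa,N,\varepsilon)$, $p=58k$ and $n_0=2p$. If $C_0n_0^2>N^{2/3}$, then $k\ge cN^{1/3}$ and we are done. Otherwise, set
$$
h=\min\{n_0,\sqrt{(\log N)/6}\}.
$$
Lemma 7 then gives at most $N$ matrices $\Gamma_i$. Take the vertices
$$
G_i=I+\kappa\begin{bmatrix}0&-\Gamma_i^T\\ \Gamma_i&0\end{bmatrix},\qquad w_i=0,
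$$
with the remaining data as in (9). Their hull contains $M=I$, and Assumptions 1–2 hold with $\mu=1$ and $\beta=\kappa$.

Let $\sigma_0=\kappa h/(10n_0)$ and $\sigma=\min\{\sigma_0,26k\}$. Since $\|\sigma(I-U)\|\le\kappa h/(5n_0)$, the hull contains $G_U$ for every unitary $U$. Also $p\ge4k+2\lceil\sigma\rceil+2$, so Lemma 6 applies.

By the definition of $k$, some policy reaches accuracy $\varepsilon$ with probability at least $0.9$ for each $U$. Lemma 6 gives
$$
0.9\,\ell\le3+13k\log(1+1/\sigma)\le3.5+13k\log(1+1/\sigma_0).
$$
As $\ell\ge\log100$, this implies $\ell\le100k\log(1+1/\sigma_0)$. Moreover, $1/\sigma_0\le3000(1/\kappa+k/\Lambda)$. Hence
$$
\ell\le3\cdot10^5\,k\log(1+1/\kappa+k/\Lambda). \tag{17}
$$
If $k>T_0$, we are done. Otherwise
$$
\frac k\Lambda\le\frac{s_1^2}{\log(1+s_1)}\le s_1(1+s_1),
$$
so $1+1/\kappa+k/\Lambda\le(1+1/\kappa+s_1)^2$. Then (17) gives $k\ge T_0/(6\cdot10^5)$. ∎

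For $\kappa\ge1$ and $\ell=\log(1/\varepsilon)\ge1$, formula (1) has three regimes.

| Regime | Order of $T_0$ |
|---|---|
| $\sqrt{\log N}\ge\kappa\ell$ | $\kappa\ell$ |
| $\ell/\kappa\le\sqrt{\log N}\le\kappa\ell$ | $\sqrt{\kappa\ell}\,(\log N)^{1/4}$ |
| $\sqrt{\log N}\le\ell/\kappa$ | $\ell\big/\log\big(1+\ell/(\kappa\sqrt{\log N})\big)$ |

At $\varepsilon=1/100$, the condition $N\ge\max\{2,\kappa^2\}$ implies $T_0=O(N^{1/3})$. Under this condition and $\kappa\ge1$, Theorem 2 gives
$$
T(\kappa,N,1/100)\asymp\min\{\kappa,\ \kappa^{1/2}(\log N)^{1/4}\}.
$$

**Remark 3.** The gain comes from knowing the vertices. For $\sigma\le\kappa/2$, each $G_U$ belongs to the admissible two-vertex polytope $\mathrm{co}\{I,G_U\}$. Apply Lemma 6 with $\sigma=\min\{\kappa/2,26k\}$ as in the proof above. It shows that a policy that is given all problem data except the vertices needs at least $\ell/(100\log(1+2/\kappa))$ trials for $\varepsilon\le1/100$, even when $N=2$.

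**Remark 4.** Some restriction involving $N$ is necessary in the lower bound. Without noise, at most $N$ trials determine $F$ on $\mathcal X$, whatever the value of $\varepsilon$. This is because each informative trial lowers the dimension of the set of consistent parameters. We do not determine the complexity when $N$ is much smaller than $T_0^3$.

## VI. Conclusions

Under the assumptions of [1] and without noise, the number of trials needed to approach the FBS fixed point to a fixed accuracy can be reduced from order $\kappa^2$ to order $\min\{\kappa,\kappa^{1/2}(\log N)^{1/4}\}$ for $\kappa\geq1$, with the constraints satisfied in every trial. For $N\ge\kappa^2$ and accuracy $1/100$, no policy does better in the worst case. Formula (1) gives the order at every finer accuracy when $N\ge T_0^3$.

The bounds count trials and not computation, and their constants are not optimized. The example uses general lifted matrices with no causal structure. It remains open whether deterministic policies can attain (1), and whether the noise term in the delay of Theorem 1 is necessary.

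## References

[1] D. Liao-McPherson, E. C. Balta, A. Rupenyan and J. Lygeros, "On robustness in optimization-based constrained iterative learning control," arXiv:2203.05291, 2022.

[2] D. A. Bristow, M. Tharayil and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Systems Magazine*, 2006.

[3] N. Amann, D. H. Owens and E. Rogers, "Iterative learning control for discrete-time systems with exponential rate of convergence," *IEE Proc. Control Theory Appl.*, 1996.

[4] S. Mishra, U. Topcu and M. Tomizuka, "Optimization-based constrained iterative learning control," *IEEE Trans. Control Syst. Technol.*, 2011.

[5] E. C. Balta, A. Iannelli, R. S. Smith and J. Lygeros, "Regret analysis of online gradient descent-based iterative learning control with model mismatch," arXiv:2204.04722, 2022.

[6] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *J. Comput. Appl. Math.*, 1995.

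[7] J. Zhang, M. Hong and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, 2022.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[9] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[10] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.

[11] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," arXiv:2509.04426, 2025.

[12] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inform. and Comput.*, 1997.

[13] M. Boveiri and P. Mohajerin Esfahani, "Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent," arXiv:2608.02256, 2026.

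[14] N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco and D. Persson, "Query efficient structured matrix learning," arXiv:2507.19290, 2025.

[15] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

[16] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[17] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, 1999.

[18] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 1975.

[19] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[20] M. Naszódi, "Approximating a convex body by a polytope using the epsilon-net theorem," *Discrete Comput. Geom.*, 2019.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
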